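# Pricing is barely easier than exercising: rates for optimal stopping from independent paths with rough exercise boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the value of a discrete time optimal stopping problem can be estimated from $M$ independent paths. Payoffs are bounded, transition densities on the $d$-dimensional cube are bounded above and below, and a margin condition holds. The exercise boundaries have Hölder smoothness $\gamma$, with $\rho=(d-1)/\gamma>1$. In this range the best learned exercise rule loses order $M^{-1/(1+\rho)}$ in the worst case. We show that every estimator of the value has worst case error at least of order $(M\log^{\rho}M)^{-1/(1+\rho)}$. For $\gamma\le1$ and any fixed number of dates, we attain this bound up to a factor $\log\log M$. If payoffs and continuation values are uniformly separated, and again $\gamma\le1$, the minimax rate is $M^{-1/(1+\rho)}\exp(-\Theta(\sqrt{\log M}))$. If smoothness is replaced by an entropy bound alone, simulation based optimization is optimal up to a constant for every finite margin exponent.

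## 1 Introduction

An optimal stopping problem asks for two things: a rule that says when to stop, and the expected reward of the best rule. For a Bermudan option these are the exercise strategy and the price. Monte Carlo methods commonly obtain the second from the first. A rule is fitted to simulated paths, by regression as in Longstaff and Schwartz (2001) or by direct optimization as in Andersen (2000), and is then evaluated on new paths.

Belomestny (2011) analysed direct optimization with tools from discrimination analysis (Mammen and Tsybakov, 1999). For stopping regions with entropy exponent $\rho<1$ and a margin condition with exponent $\alpha$, the fitted rule loses at most order $M^{-(1+\alpha)/(2+\alpha(1+\rho))}$. The price is then available at the Monte Carlo rate $M^{-1/2}$. Bayer et al. (2021) extended the analysis to randomized rules.

For boundaries of smoothness $\gamma$ in dimension $d$ one has $\rho=(d-1)/\gamma$, so already Lipschitz boundaries in dimension three are out of range. The lower bound of Belomestny (2011) concerns only the loss of a stopping rule. It leaves open whether the price can still be estimated at the Monte Carlo rate by a method that never finds a good rule. Large gaps of this kind do occur in linear contextual bandits (Kong, Valiant and Brunskill, 2020).

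We show that for $\rho>1$ no method based on independent paths can gain a power of $M$. For $\gamma\le1$ we also determine what can be gained. Up to iterated logarithms, pricing with $M$ paths is as accurate as exercising with $M\log^\rho M$ paths.

With two dates, the problem amounts to estimating an $L_1$ norm, or a Bayes risk. No rate is possible without assumptions (Antos, Devroye and Györfi, 1999). For smooth functions, a logarithmic gain over plug-in estimates was discovered by Lepski, Nemirovski and Spokoiny (1999); see also Butucea, Mougeot and Tribouley (2007) and Cai and Low (2011). For smooth functions and for finite alphabets, the optimal gain replaces $M$ by $M\log M$ (Han, Jiao and Mukherjee, 2020; Jiao, Han and Weissman, 2018). In optimal stopping, the closest work we know is the preprint arXiv:2612.47818. It shows, for designs with finitely many cells, that bounding the optimal cost can take fewer trajectories than learning a policy.

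We take two devices from Lepski, Nemirovski and Spokoiny: priors with matching moments, and unbiased estimation of trigonometric approximations. Our setting differs in that the function has no smoothness, and only its sign is regular. We write its $L_1$ norm as a sum over scales of terms that vanish away from the unknown boundary, and approximate these terms in a way that nearly preserves the vanishing. This produces the larger factor $\log^\rho M$.

## 2 Main setup

Fix $d\ge2$ and $K\ge2$. Write points of $E=[0,1)^d$ as $x=(u,y)$, where $y$ is the last coordinate. Let $X_0,\dots,X_K$ be a Markov chain in $E$ with a fixed starting point and unknown law $\mathrm P$. The payoffs $G_k:E\to[0,1]$ are known. Put $V_K^*=G_K$ and, for $1\le k<K$,
$$
C_k(x)=\mathrm E[V^*_{k+1}(X_{k+1})\mid X_k=x],\qquad V_k^*=\max(G_k,C_k),\qquad D_k=G_k-C_k .
$$
The optimal stopping sets are $S_k^*=\{D_k\ge0\}$, and the price is $V^*=\mathrm E\,V_1^*(X_1)$.

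For a stopping region $\mathbf S=S_1\times\dots\times S_K$ with $S_K=E$, let
$$
\tau_k(\mathbf S)=\min\{l\ge k:X_l\in S_l\},\qquad V(\mathbf S)=\mathrm E\,G_{\tau_1(\mathbf S)}(X_{\tau_1(\mathbf S)}).
$$
Given $M$ independent paths, let $\bar V_M(\mathbf S)$ be the empirical version of $V(\mathbf S)$. Simulation based optimization chooses a maximizer $\mathbf S_M$ of $\bar V_M$ over a class $\mathfrak S$.

An *estimator* $\widehat V_M$ is any measurable, possibly randomized, function of the $M$ paths. The letters $c,C$ denote positive constants that depend only on the fixed parameters of the problem. All statements are for sufficiently large $M$.

## 3 Main results

**Definition.** For $\gamma\le1$, let $\Sigma(\gamma,H)$ be the class of functions $b:\mathbb R^{d-1}\to\mathbb R$ with $|b(u)-b(u')|\le H|u-u'|^\gamma$. For $\gamma>1$, the same bound is imposed on the remainder of the Taylor expansion of order $\lceil\gamma\rceil-1$, and the derivatives of orders $1,\dots,\lceil\gamma\rceil-1$ are bounded by $H$. Put
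$$
S_b=\{(u,y)\in E:y\le b(u)\},\qquad \rho=(d-1)/\gamma .
$$

**Assumption.** Fix $H,A_0>0$, $p^*\ge2$ and $0<\delta_0\le1/8$. For $0<\alpha<\infty$, let $\mathcal P_{\alpha,\gamma}$ be the class of laws with the following properties.

- **(A1)** All transition densities take values in $[1/p^*,p^*]$.
- **(A2)** For each $k<K$, $S_k^*=S_{b_k}$ with some $b_k\in\Sigma(\gamma,H)$.
- **(A3)** $\mathrm P(|D_k(X_k)|<\delta)\le A_0\delta^\alpha$ for $k<K$ and $\delta\le\delta_0$.

In the smaller class $\mathcal P_{\infty,\gamma}$, condition (A3) is replaced by $|D_k|\ge\delta_0$ on $E$.

Our first result applies to all estimators.

**Theorem 3.1.** *Let $\rho>1$. There are payoffs $G_1,\dots,G_K$ such that every estimator satisfies*
$$
\sup_{\mathrm P\in\mathcal P_{\alpha,\gamma}}\mathrm P^{\otimes M}\Big(|\widehat V_M-V^*|\ge c\,(M\log^\rho M)^{-\frac1{1+\rho}}\Big)\ge\frac13,\qquad 0<\alpha<\infty, \tag{1}
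$$
$$
\sup_{\mathrm P\in\mathcal P_{\infty,\gamma}}\mathrm P^{\otimes M}\Big(|\widehat V_M-V^*|\ge M^{-\frac1{1+\rho}}e^{-C\sqrt{\log M}}\Big)\ge\frac13 . \tag{2}
$$

For $\gamma\le1$, neither correction factor is an artefact of the proof.

**Theorem 3.2.** *Let $\rho>1$ and $\gamma\le1$. For any payoffs with values in $[0,1]$, there are estimators $\widehat V_M$ and $\widetilde V_M$ such that*
$$
\sup_{\mathrm P\in\mathcal P_{\alpha,\gamma}}\mathrm E|\widehat V_M-V^*|\le C\,(M\log^\rho M)^{-\frac1{1+\rho}}\log\log M,\qquad 0<\alpha<\infty, \tag{3}
$$
$$
\sup_{\mathrm P\in\mathcal P_{\infty,\gamma}}\mathrm E|\widetilde V_M-V^*|\le M^{-\frac1{1+\rho}}e^{-c\sqrt{\log M}} . \tag{4}
$$

We now compare these rates with simulation based optimization. Let $\mathcal H(\delta,\mathfrak S)$ be the entropy with bracketing of $\mathfrak S$ for the pseudodistance $\sum_k\mathrm P(X_k\in S_k\triangle S_k')$. Consider the condition
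$$
\mathcal H(\delta,\mathfrak S)\le A\delta^{-\rho},\qquad 0<\delta<1. \tag{5}
$$
Under (A1), the regions allowed by (A2) satisfy (5) with $\rho=(d-1)/\gamma$. This follows from Dudley (1999, Section 8.2), since entropies add over the dates.

**Proposition 3.3.** *Let $\rho>1$.*

*(a) If $\mathfrak S$ satisfies (5) and contains the optimal region, then*
$$
\mathrm E|\bar V_M(\mathbf S_M)-V^*|+\mathrm E[V^*-V(\mathbf S_M)]\le CM^{-1/(1+\rho)} .
$$

*(b) For the payoffs of Theorem 3.1, any region $\widehat{\mathbf S}$ computed from $M$ independent paths satisfies*
$$
\sup_{\mathrm P\in\mathcal P_{\infty,\gamma}}\mathrm E[V^*-V(\widehat{\mathbf S})]\ge cM^{-1/(1+\rho)} .
$$

*(c) For the same payoffs and any $0<\alpha<\infty$, there is a class $\mathfrak S$ with the following property. Over the laws that satisfy (A1), (A3) and (5) and have their optimal region in $\mathfrak S$, every estimator has worst case mean absolute error at least $cM^{-1/(1+\rho)}$.*

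Parts (a) and (b) transfer known facts about set estimation (Korostelev and Tsybakov, 1993; Han, 2021) and serve as a benchmark.

**Discussion.** By Theorem 3.1, pricing at the Monte Carlo rate does not extend to any $\rho>1$, whatever the margin exponent. The bound covers regression, dual and bias corrected estimates, provided they use only the independent paths. It does not cover methods that evaluate the transition density or resimulate from visited states, such as that of Zhou et al. (2023).

For Lipschitz boundaries in dimension $d\ge3$, the minimax rates are as follows.

| Task | Rate |
|---|---|
| Exercising, $\alpha\le\infty$ | $M^{-1/d}$ |
| Pricing, $\alpha<\infty$ | $(M\log^{d-1}M)^{-1/d}$, up to a factor $\log\log M$ |
| Pricing, $\alpha=\infty$ | $M^{-1/d}\exp(-\Theta(\sqrt{\log M}))$ |

Thus for $\gamma\le1$ and $\rho>1$, the value of a learned stopping region is never a rate optimal approximation of the price. Part (c) shows that the improvement relies on the geometry of the regions and cannot be derived from (5).

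For $1<\gamma<d-1$ our results determine the power of $M$ but not the correction factor. We do not know whether the factor $\log\log M$ in (3) is needed, and we do not treat $\rho=1$.

## 4 Proof of main results

### 4.1 Proof of Theorem 3.1

Take
$$
G_k=0\quad(k\le K-2),\qquad G_{K-1}=\tfrac12,\qquad G_K(u,y)=\mathbf 1\{y\ge\tfrac12\}.
$$
To a function $f:E\to[-\frac12,\frac12]$ we attach the following chain. The states $X_1,\dots,X_{K-1}$ are independent and uniform. Given $X_{K-1}=x$, the state $X_K$ has density $1+f(x)$ on $\{y<\frac12\}$ and $1-f(x)$ on $\{y\ge\frac12\}$. Then (A1) holds, and
$$
D_{K-1}=\frac f2,\qquad V^*=\frac12+\frac12\int f^-,\qquad D_k=-V^*\le-\frac12\quad(k\le K-2). \tag{6}
$$
The early stopping sets are empty, which corresponds to $b_k\equiv-1$. A path is informative about $f$ only through $X_{K-1}$ and the sign $Y=1-2G_K(X_K)$, whose conditional mean is $f(X_{K-1})$.

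Let $\phi$ be a smooth nonzero function supported in $(0,1)^{d-1}$, with $0\le\phi\le1$. For an integer $m$ and $j\in\{0,\dots,m-1\}^{d-1}$, put
$$
\phi_j(u)=m^{-\gamma}\phi(mu-j),\qquad R_j=\{\tfrac12<y\le\tfrac12+\phi_j(u)\}.
$$
Multiply $\phi$ by a small constant, so that the cells $R_j$ lie in $E$ and every sum of distinct $\phi_j$ belongs to $\Sigma(\gamma,H)$. There are $N=m^{d-1}$ cells. Each has volume $q\le m^{-\gamma-d+1}$, and their total volume is $w=Nq=cm^{-\gamma}$.

Let $f=v_j$ on $R_j$, $f=\frac12$ on $\{y\le\frac12\}$, and $f=-\frac12$ elsewhere. Condition (A2) holds for every choice of the $v_j$.

We use two priors. Under prior $i\in\{0,1\}$, the $v_j$ are independent with the law $\nu_i$ of Lemma 5.1. The laws $\nu_0,\nu_1$ have equal moments up to order $\ell$, and their first absolute moments differ by $\eta$. With $L=\log M$, choose the parameters as follows.

- **For (1):** $m=\lceil(M/L)^{1/(\gamma+d-1)}\rceil$ and $\ell=2\lceil10L\rceil$, with Lemma 5.1(a). Then $\eta\ge c/L$. Moreover, $|D_{K-1}|\ge cL^{-2}$ everywhere, and $|D_{K-1}|=\frac14$ outside the cells. Since $w$ is polynomially small in $M$, (A3) holds.
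- **For (2):** $m=\lceil(Me^{\sqrt L})^{1/(\gamma+d-1)}\rceil$ and $\ell=2\lceil\sqrt L\rceil$, with Lemma 5.1(b). Then $\eta\ge e^{-C\sqrt L}$ and $|D_{K-1}|\ge\frac18$.

Give the estimator a Poisson number of paths with mean $2M$. At least $M$ paths are available with probability tending to one, so it suffices to treat this experiment.

Under either prior, the observations in different cells are independent. The observations outside the cells have the same law under both priors. A cell receives a Poisson number of observations with mean $\lambda=2Mq$.

Given that $R_j$ receives $l$ observations, their positions are uniform, and the probability of each sign pattern is a polynomial of degree $l$ in $v_j$. For $l\le\ell$, its average is the same under $\nu_0$ and $\nu_1$. The total variation distance between the two laws of the data is therefore at most
$$
N\,\mathrm P(\mathrm{Poisson}(\lambda)>\ell)\le M\lambda^\ell/\ell! .
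$$
This tends to zero, since $\lambda\le2L$ in the first case and $\lambda\le2e^{-\sqrt L}$ in the second.

By (6) and $v^-=(|v|-v)/2$, the two prior means of $V^*$ differ by $a=w\eta/4$. Its prior standard deviations are at most $wN^{-1/2}=o(a)$. Consider the test that selects the prior mean nearer to $\widehat V_M$. The sum of its two error probabilities is at least $1-o(1)$. Under one of the priors we therefore have $|\widehat V_M-V^*|\ge a/4$ with probability at least $\frac12-o(1)$.

Finally, $\gamma/(\gamma+d-1)=1/(1+\rho)$. The two choices of parameters give, respectively,
$$
a\ge \frac cL\Big(\frac LM\Big)^{\frac1{1+\rho}}=c\,(ML^\rho)^{-\frac1{1+\rho}}
\qquad\text{and}\qquad
a\ge M^{-\frac1{1+\rho}}e^{-C\sqrt L}. \qquad\square
$$

### 4.2 Proof of Theorem 3.2

We construct a preliminary stopping rule and add an estimate of its loss to its estimated value. Put
$$
n=\lfloor M/(6K)\rfloor,\qquad L=\log n,\qquad \theta=(L/n)^{1/(1+\rho)} .
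$$
We use one batch of $n$ paths and at most $3(K-1)$ further independent batches, each of Poisson size with mean $n/p^*$. The total exceeds $M$ with probability $O(1/M)$, in which case we return $0$. All estimates are clipped to $[0,1]$, so events of probability $O(1/M)$ can be ignored.

**Step 1: a preliminary rule.** We construct $\widehat S_k$ backwards from $\widehat S_K=E$. Suppose the sets after date $k$ have been chosen, and condition on them. Write
$$
\widehat\tau_{k+1}=\tau_{k+1}(\widehat{\mathbf S}),\qquad
\widehat C_k(x)=\mathrm E[G_{\widehat\tau_{k+1}}(X_{\widehat\tau_{k+1}})\mid X_k=x],\qquad
\widehat D_k=G_k-\widehat C_k .
$$
The induction hypothesis is
$$
0\le C_k-\widehat C_k\le\varepsilon_k\quad\text{on }E, \tag{7}
$$
where $\varepsilon_k$ is a known constant multiple of $\theta$. It holds for $k=K-1$ with $\varepsilon_{K-1}=0$.

For each path of a new batch, record $X_k$ and a random sign whose mean, given the path, is $G_k(X_k)-G_{\widehat\tau_{k+1}}(X_{\widehat\tau_{k+1}})$. In the language of Section 5, this is a signed sample of
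$$
f_k=p_k\widehat D_k/p^*,
$$
where $p_k$ is the density of $X_k$. By (7), $f_k$ satisfies condition (12) with $b=b_k$ and $\varepsilon=\varepsilon_k$.

With probability at least $1-1/n$, Lemma 5.2 gives sets $S_k^-\subseteq S_k^*\subseteq S_k^+$ such that $U_k=S_k^+\setminus S_k^-$ satisfies $\int_{U_k}|f_k|\le C\theta$. Set $\widehat S_k=S_k^-$. Then
$$
\widehat S_k\triangle S_k^*\subseteq U_k,\qquad \mathrm E\big[|D_k|\mathbf 1_{U_k}(X_k)\big]\le C\theta . \tag{8}
$$
The value function $W_k=G_k\mathbf 1_{\widehat S_k}+\widehat C_k\mathbf 1_{E\setminus\widehat S_k}$ of the new rule satisfies
$$
V_k^*-W_k=D_k^+-D_k\mathbf 1_{\widehat S_k}+(C_k-\widehat C_k)\mathbf 1_{E\setminus\widehat S_k}. \tag{9}
$$
This function is nonnegative. By (7) and (8), its expectation at $X_k$ is at most $C\theta$. By (A1), its conditional expectation given $X_{k-1}=x$ is at most $(p^*)^2C\theta$ for every $x$. This proves (7) at date $k-1$.

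From now on we condition on a preliminary rule for which all these bounds hold.

**Step 2: separating the dates.** Iterating (9) gives a form of the loss identity used by Belomestny (2011):
$$
V^*=V(\widehat{\mathbf S})+\sum_{k<K}\mathrm E\Big[\mathbf 1\{\widehat\tau_1\ge k\}\,(D_k^+-D_k\mathbf 1_{\widehat S_k})(X_k)\Big].
$$
Replacing $D_k$ by $\widehat D_k$ changes the integrand by at most $\varepsilon_k$. It changes nothing unless $X_k\in U_k$ or $|D_k(X_k)|\le\varepsilon_k$. By (A3), (8) and Markov's inequality, this event has probability at most
$$
\mathrm P(|D_k(X_k)|<\sqrt\theta)+C\theta/\sqrt\theta\le C\theta^\sigma,\qquad \sigma=\tfrac12\min(\alpha,1).
$$
Consequently
$$
V^*=V(\widehat{\mathbf S})+\sum_{k<K}\Lambda_k+O(\theta^{1+\sigma}),\qquad
\Lambda_k=\mathrm E\Big[\mathbf 1\{\widehat\tau_1\ge k\}(\widehat D_k^+-\widehat D_k\mathbf 1_{\widehat S_k})(X_k)\Big]. \tag{10}
$$
We estimate $V(\widehat{\mathbf S})$ by a sample mean, with error $O(n^{-1/2})$.

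Let $p_k'\le p_k$ be the density of $X_k$ restricted to the event $\{\widehat\tau_1\ge k\}$, and put $f_k'=p_k'\widehat D_k/p^*$. By the Markov property, keeping only the paths with $\widehat\tau_1\ge k$ produces a signed sample of $f_k'$.

**Step 3: proof of (3).** We have
$$
\Lambda_k=\frac{p^*}2\|f_k'\|_1+p^*\int f_k'\,\big(\tfrac12-\mathbf 1_{\widehat S_k}\big).
$$
The second term is the expectation of a bounded function of the path, and we estimate it by a sample mean.

The function $f_k'$ also satisfies (12). Its wrongly signed part $e$ is at most $\varepsilon_kp_k/p^*$ and vanishes unless $|D_k|\le\varepsilon_k$. Hence $\|e\|_1\le C\theta^{1+\sigma}$. Lemma 5.4 estimates $\|f_k'\|_1$ with mean absolute error at most $C\theta(\log L)/L$. Since $\theta/L=(nL^\rho)^{-1/(1+\rho)}$ and $\rho>1$, (10) gives (3).

**Step 4: proof of (4).** Let $\alpha=\infty$. Then $\widehat D_k$ has the sign of $D_k$, and $|f_k|\ge c_0:=\delta_0/(2(p^*)^2)$. Therefore
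$$
\Lambda_k=p^*\int_{U_k\cap S_k^*}f_k' .
$$
We use the boxes and the constant $\kappa$ of Section 5. Put $\ell=\lfloor\sqrt{\kappa L}\rfloor$, and choose the level $j$ with $e^{-\ell}/2<\lambda_j\le e^{-\ell}$.

Consider the polynomial
$$
\pi(a)=\mathrm P\big(\mathrm{Bin}(\ell,\tfrac{1+a}2)>\ell/2\big).
$$
It maps $[-1,1]$ into $[0,1]$, and the absolute values of its coefficients sum to at most $2^\ell$. By Hoeffding's inequality, it is within $e^{-c_0^2\ell/2}$ of $\mathbf 1\{a>0\}$ when $c_0\le|a|\le1$.

Take a new signed sample of $f_k$. For a box $Q$ of level $j$, let $a_Q$ be the average of $f_k$ over $Q$, and let $N_Q$ be the number of sample points in $Q$. By (14), $l!\,\mathsf e_l(Q)/\lambda_j^l$ is unbiased for $a_Q^l$, and its modulus is at most $(N_Q/\lambda_j)^l$. Since $\lambda_j\le1$, we have $\mathrm EN_Q^{2l}\le(2\ell)^{2\ell}$ for $l\le\ell$. We obtain an unbiased estimate $\widehat\pi_Q$ of $\pi(a_Q)$ with
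$$
(\mathrm E\widehat\pi_Q^2)^{1/2}\le2^\ell(2\ell/\lambda_j)^\ell\le e^{2\ell^2}\le n^{2\kappa}.
$$

From an independent signed sample $(Z_i,Y_i)$ of $f_k'$, form $F_Q=n^{-1}\sum_{Z_i\in Q\cap U_k}Y_i$. We estimate $\Lambda_k$ by $p^*\sum_Q\widehat\pi_QF_Q$. The summands are independent and $\mathrm EF_Q^2\le2\lambda_j/n^2$, so the variance is at most $Cn^{4\kappa-1}$.

The boxes that meet both $S_k^*$ and its complement contribute at most $C\theta_j$ to the bias, by (11). On every other box, $|a_Q|\ge c_0$ and $a_Q$ has the correct sign. These boxes contribute at most
$$
Ce^{-c_0^2\ell/2}\int_{U_k}|f_k|\le C\theta e^{-c_0^2\ell/2}.
$$
Both bias terms and the standard deviation are at most $n^{-1/(1+\rho)}e^{-c\sqrt L}$. Together with (10), this proves (4). $\square$

### 4.3 Proof of Proposition 3.3

**(a)** Two regions in the same bracket give the same payoff unless some $X_k$ lies between the lower and upper sets of that bracket. So the payoff functionals have $L_1$ bracketing entropy at most $A\delta^{-\rho}$.

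For a class of functions bounded by one with this entropy and $\rho>1$, Theorem 2.1(2) of Han (2021) bounds the expected supremum of the difference between empirical and true means by $CM^{-1/(1+\rho)}$. The two errors in (a) are at most once and twice this supremum.

**(b)** Use the construction of Section 4.1 with $m=\lceil M^{1/(\gamma+d-1)}\rceil$ and independent symmetric $v_j=\pm\frac12$. Each cell receives no observation with probability at least $\frac14$. In that case any decision at date $K-1$ has expected loss $q/8$ on the cell. Stopping before date $K-1$ only increases the loss, by (6). The expected loss is therefore at least $w/32$.

**(c)** For $i\ge1$, let $B_i=\{2^{-i-1}\le y<2^{-i}\}$, which has volume $w_i=2^{-i-1}$. Let $r_1,r_2,\dots$ be the Rademacher functions of the first coordinate. The class $\mathfrak S$ consists of the regions that are empty before date $K-1$ and whose set at that date is either empty or of the form
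$$
B_i\cap\{r_l=1\},\qquad i\ge1,\quad l\le N_i:=\lceil\exp(w_i^{-\rho})\rceil .
$$
The sets with $2^{-i}\le\delta$ lie between $\emptyset$ and $\{y<\delta\}$, and there are at most $\exp(C\delta^{-\rho})$ others. Thus (5) holds.

Take the first $i$ with $w_i\le M^{-1/(1+\rho)}$, and put $t=1/\log M$. Let $f_0=-t$ on $B_i$ and $f_0=-\frac12$ elsewhere, and let $f_l=f_0+\frac14r_l\mathbf 1_{B_i}$. The corresponding chains satisfy all the conditions. By (6), the price under each $f_l$ exceeds the price under $f_0$ by the same amount, which is at least $w_i/32$.

The $r_l$ are orthogonal. So the $\chi^2$ divergence of the uniform mixture over $1\le l\le N_i$ from the law of the sample under $f_0$ is
$$
\frac1{N_i}\Big[\Big(1+\frac{w_i}{16(1-t^2)}\Big)^M-1\Big]\le\exp\big(Mw_i/8-w_i^{-\rho}\big)\longrightarrow0 .
$$
The testing argument of Section 4.1 completes the proof. $\square$

## 5 Auxiliary results

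**Lemma 5.1.** *For each even $\ell\ge2$ and each of the following two requirements, there are probability measures $\nu_0,\nu_1$ with equal moments up to order $\ell$ that meet it. Here $\eta=\int|v|\,d(\nu_1-\nu_0)$.*

*(a) Both are supported in $\{c\ell^{-2}\le|v|\le\frac12\}$, and $\eta\ge c/\ell$.*

*(b) Both are supported in $\{\frac14\le|v|\le\frac12\}$, and $\eta\ge e^{-C\ell}$.*

*Proof.* (a) Lemma 1 of Cai and Low (2011) gives measures on $[-1,1]$ with equal moments up to order $\ell$, for which $\eta$ is twice the error of best uniform approximation of $|v|$ by polynomials of degree $\ell$. By Bernstein's theorem, this error is of order $1/\ell$. Rescale the measures to $[-\frac14,\frac14]$, and call the resulting difference $\eta_0$.

By Carathéodory's theorem, each measure can be replaced by one with at most $\ell+2$ atoms, without changing these moments or $\eta_0$. There is a shift in $[0,\eta_0/4]$ after which all atoms are at distance at least $\eta_0/(32(\ell+2))$ from zero, because the excluded shifts have total length at most $\eta_0/8$. A common shift preserves equality of the moments and leaves $\eta\ge\eta_0/2$.

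(b) Take the nodes $x_{-1}=-\frac14$ and $x_i=\frac14+\frac i{4\ell}$ for $0\le i\le\ell$. The divided difference weights $\mu_i=\prod_{j\ne i}(x_i-x_j)^{-1}$ annihilate polynomials of degree at most $\ell$. They satisfy
$$
1\le|\mu_{-1}|\le2^{\ell+1},\qquad |\mu_i|\le\frac{2(4\ell)^\ell}{i!\,(\ell-i)!}\quad(i\ge0),
$$
so $\sum|\mu_i|\le e^{C\ell}$. Also
$$
\sum_i\mu_i|x_i|=\sum_i\mu_i(|x_i|-x_i)=\mu_{-1}/2 .
$$
Normalize the positive and negative parts of $\sum_i\mu_i\delta_{x_i}$, and label them so that $\eta>0$. $\square$

For the rest of the section, let $\gamma\le1$ and $\rho>1$, and let $n$ be large. Put
$$
L=\log n,\qquad \theta=\Big(\frac Ln\Big)^{\frac1{1+\rho}},\qquad \beta=\frac12-\frac1{1+\rho}>0,\qquad B=1+\frac1\beta,\qquad \kappa=\frac\beta{30}.
$$

**Boxes.** Start from $E$ and halve all boxes repeatedly. At each step, compare the height with the $\gamma$-th powers of the horizontal sides, and halve the side for which this number is largest. The $d$ numbers stay within a factor two of one another. Level $j$ consists of $2^j$ congruent boxes. Set
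$$
\lambda_j=n2^{-j},\qquad \theta_j=2^{-j/(1+\rho)}=\theta(\lambda_j/L)^{1/(1+\rho)} .
$$
There is a constant $C'$ such that, at level $j$,
$$
\text{height}+H\,(\text{diameter of the base})^\gamma\le C'\theta_j .
$$
Call a box of level $j$ *near* $b$ if it contains a point with $|y-b(u)|\le C'\theta_j$. A box that is not near $b$ lies on one side of its graph. For $b\in\Sigma(\gamma,H)$, a near box lies within vertical distance $2C'\theta_j$ of the graph. Hence
$$
\text{the boxes of level }j\text{ near }b\text{ have total volume at most }4C'\theta_j. \tag{11}
$$

**Definition.** A *signed sample* of $f$ is a Poisson process $(Z_i,Y_i)$ on $E\times\{\pm1\}$ with intensities $nq_+$ and $nq_-$, where $q_++q_-\le1$ and $q_+-q_-=f$. We assume that, for an unknown $b\in\Sigma(\gamma,H)$ and a known $\varepsilon\le C\theta$,
$$
e:=f^-\mathbf 1_{S_b}+f^+\mathbf 1_{E\setminus S_b}\le\varepsilon . \tag{12}
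$$

For a box $Q$ of level $j$, let $f_Q$ be the average of $f$ over $Q$, and put $\widehat f_Q=\lambda_j^{-1}\sum_{Z_i\in Q}Y_i$. Bernstein's inequality for Poisson sums and a union bound show that, with probability at least $1-1/n$,
$$
|\widehat f_Q-f_Q|\le t_j:=4\sqrt{L/\lambda_j}\quad\text{for all boxes of all levels with }\lambda_j\ge L. \tag{13}
$$
Note that $\theta_jt_j=4\theta(L/\lambda_j)^\beta$ increases geometrically in $j$.

Let $\mathsf e_l(Q)$ be the elementary symmetric polynomial of degree $l$ in the signs observed in $Q$. The generating functional of the Poisson process gives
$$
\mathrm E\prod_{Z_i\in Q}(1+zY_i/\lambda_j)=e^{zf_Q}\quad(z\in\mathbb C),\qquad \mathrm E\,\mathsf e_l(Q)=\frac{(\lambda_jf_Q)^l}{l!}. \tag{14}
$$

The next lemma confines the boundary to a band. The band may be wide, but it carries little of $|f|$.

**Lemma 5.2.** *Assume (12). From one signed sample one can compute sets $S^-,S^+$ such that, with probability at least $1-1/n$,*
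$$
S^-\subseteq S_b\subseteq S^+,\qquad \int_{S^+\setminus S^-}|f|\le C\theta .
$$

*Proof.* Work on the event (13), and let $j_*$ be the last level with $\lambda_j\ge L$. Call a box of level $j\le j_*$ positive if $\widehat f_Q>t_j+\varepsilon$, and negative if $\widehat f_Q<-t_j-\varepsilon$. By (12), a positive box meets $S_b$ and a negative box meets its complement. Define
$$
b^-(u)=\max_{Q\text{ positive}}\ \inf_{(u',y')\in Q}\big(y'-H|u-u'|^\gamma\big),\qquad
b^+(u)=\min_{Q\text{ negative}}\ \sup_{(u',y')\in Q}\big(y'+H|u-u'|^\gamma\big).
$$
An empty maximum is $-\infty$ and an empty minimum is $+\infty$; no box is near such a function. Otherwise $b^\pm\in\Sigma(\gamma,H)$, because $\gamma\le1$. In all cases $b^-\le b\le b^+$. Put $S^\pm=S_{b^\pm}$ and $U=S^+\setminus S^-$.

Let $Q$ be a box of level $j\le j_*$ that meets $U$ and is near none of $b^-,b,b^+$. Then $Q\subseteq U$. If $Q$ were positive, we would have $b^-(u)<y\le b^-(u)+C'\theta_j$ on $Q$, so $Q$ would be near $b^-$. Similarly, $Q$ is not negative. Thus $|f_Q|\le2t_j+\varepsilon$. Since $Q$ lies on one side of the graph of $b$, the average of $|f|$ over $Q$ is at most $2t_j+3\varepsilon$.

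For each point of $U$, take the first box containing it, of level at most $j_*$, that is near none of the three functions. The boxes so selected at level $j$ have total volume at most $C\theta_j$, by (11) applied to their parents. The points for which no box is selected have volume at most $C\theta_{j_*}$. Therefore
$$
\int_U|f|\le C\theta_{j_*}+C\sum_{j\le j_*}\theta_j(t_j+\varepsilon)\le C\theta . \qquad\square
$$

The cancellation between two sibling boxes is measured by
$$
\varphi(a,a')=|a|+|a'|-|a+a'| .
$$
This is twice the sup-norm distance from $(a,a')$ to $\Gamma=\{aa'\ge0\}$. The function $\varphi_s=(\varphi-2s)^+$ is $2$-Lipschitz and vanishes within distance $s$ of $\Gamma$.

For the levels with $L^{-\rho}/2\le\lambda_j\le L^B$, put
$$
\omega_j=\begin{cases}\kappa\sqrt{\lambda_jL},&\lambda_j\ge L,\\[2pt] \kappa L/\big(1+\log(L/\lambda_j)\big),&\lambda_j<L.\end{cases}
$$
Then $cL/\log L\le\omega_j\le L^B$.

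**Lemma 5.3.** *For each such level there is a function $\Phi_j:[-1,1]^2\to\mathbb R$ with the following properties.*

*(i) $\Phi_j$ is $C$-Lipschitz, and $|\Phi_j-\varphi|\le C(\log L)/\omega_j$.*

*(ii) $|\Phi_j(a,a')|\le CL^{-2}(|a|+|a'|)$ on $\Gamma$.*

*(iii) For any signed sample and distinct boxes $Q,Q'$ of level $j$, the points in $Q\cup Q'$ yield an unbiased estimate of $\Phi_j(f_Q,f_{Q'})$ with second moment at most $n^{51\kappa}$.*

*Proof.* Write $\omega=\omega_j$ and $\lambda=\lambda_j$. Set
$$
r=\lceil B\log L\rceil,\qquad m=\lfloor\omega/r\rfloor,\qquad s=\pi^2/m .
$$
Then $4^{-r}\le L^{-B}\le s\le C(\log L)/\omega\le\frac12$.

Let $\mathcal J$ be the Jackson kernel, that is, the probability density on $[-\pi,\pi]$ proportional to $(\sin(mt/2)/\sin(t/2))^{2r}$. It is a trigonometric polynomial of degree at most $\omega$. The ratio of sines is at least $2m/\pi$ for $|t|\le\pi/m$, and its modulus is always at most $\pi/|t|$. Hence
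$$
\int_{|t|\ge s}\mathcal J\le\frac{2s(\pi/s)^{2r}}{(2\pi/m)(2m/\pi)^{2r}}=\pi4^{-r}\le\pi L^{-B}. \tag{15}
$$

Extend $\varphi_s$ from $[-\pi/2,\pi/2]^2$ by reflection to a $2\pi$-periodic Lipschitz function. Convolve it with $\mathcal J\otimes\mathcal J$ and subtract the value at the origin. The result is
$$
\Phi(a,a')=\sum_{\xi,\xi'\in\mathbb Z\cap[-\omega,\omega]}c_{\xi\xi'}\,e^{\mathrm i\xi a}e^{\mathrm i\xi'a'},\qquad |c_{\xi\xi'}|\le C .
$$
By (15), $\Phi$ satisfies (i). Since $\varphi_s$ vanishes within distance $s$ of $\Gamma$, (15) also gives $|\nabla\Phi|\le CL^{-B}$ on $\Gamma\cap[-1,1]^2$. This set is star-shaped about the origin and $\Phi(0,0)=0$, so (ii) follows.

*The case $\lambda\ge L$.* Take $\Phi_j=\Phi$ and
$$
W_\xi(Q)=\prod_{Z_i\in Q}(1+\mathrm i\xi Y_i/\lambda).
$$
By (14), $\mathrm EW_\xi(Q)=e^{\mathrm i\xi f_Q}$. Also $\mathrm E|W_\xi(Q)|^2\le e^{\xi^2/\lambda}\le n^{\kappa}$.

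*The case $\lambda<L$.* Let $\ell=\lceil10\omega\rceil$. Define $\Phi_j$ by replacing each exponential in $\Phi$ by its Taylor polynomial of degree $\ell$. On $[-1,1]$, each exponential and its derivative change by at most $\omega^{\ell+1}/\ell!\le e^{-\omega}$. So $\Phi$ and its gradient change by at most $C\omega^3e^{-\omega}\le L^{-B}$, and the value at the origin is unchanged. Properties (i) and (ii) persist.

By (14), the Taylor polynomial has the unbiased estimate
$$
W_\xi(Q)=\sum_{l\le\ell}(\mathrm i\xi/\lambda)^l\,\mathsf e_l(Q).
$$
If $Q$ contains $N_Q$ points, then $|\mathsf e_l(Q)|\le\binom{N_Q}{l}$. Since $|\xi|\le\kappa L$, we get $|W_\xi(Q)|\le(L/\lambda)^\ell(1+\kappa)^{N_Q}$. Therefore
$$
\mathrm E|W_\xi(Q)|^2\le\exp\big(22\,\omega\log(L/\lambda)+3\kappa\lambda\big)\le n^{25\kappa}.
$$

In both cases use the estimate $\sum c_{\xi\xi'}W_\xi(Q)W_{\xi'}(Q')$. It is real, and it is unbiased because the two boxes are independent. Its second moment is at most $C\omega^4n^{50\kappa}\le n^{51\kappa}$. $\square$

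**Lemma 5.4.** *Assume (12). From two independent signed samples one can compute $\widehat T\in[0,1]$ with*
$$
\mathrm E\big|\widehat T-\|f\|_1\big|\le C\Big(\frac{\theta\log L}{L}+L\|e\|_1\Big).
$$

*Proof.* We clip the final estimate to $[0,1]$, so exceptional events of probability $O(1/n)$ are negligible. Apply Lemma 5.2 to the first sample, condition on a successful outcome, and put $U=S^+\setminus S^-$.

Up to $2\|e\|_1$, the integral of $|f|$ outside $U$ equals $\int_{S^-}f-\int_{E\setminus S^+}f$. The second sample estimates this linear functional with standard deviation at most $n^{-1/2}$.

The points of the second sample that fall in $U$ form a signed sample of $g=f\mathbf 1_U$. Let $h$ be obtained from $g$ by setting it to zero wherever $e>0$. Then $h\ge0$ on $S_b$, $h\le0$ elsewhere, and
$$
\|g-h\|_1\le\|e\|_1,\qquad \|h\|_1\le C\theta .
$$
It remains to estimate $\|h\|_1$.

Let $J$ be the first level with $\theta_J\le\theta/L$. Then $J\le CL$ and $\lambda_J\ge L^{-\rho}/2$. Put $T_j=2^{-j}\sum_Q|h_Q|$, where the sum is over the boxes of level $j$. By (11), $0\le\|h\|_1-T_J\le C\theta/L$. Moreover,
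$$
T_J=|h_E|+\sum_{j=1}^JI_j,\qquad I_j=2^{-j}\sum_{\{Q,Q'\}}\varphi(h_Q,h_{Q'}),
$$
where the last sum is over the sibling pairs of level $j$.

Call a pair *crossing* if its parent is near $b$. By (11), level $j$ has at most $C2^j\theta_j$ crossing pairs. For every other pair, $(h_Q,h_{Q'})\in\Gamma$. At each level we also have
$$
2^{-j}\sum_Q|g_Q-h_Q|\le\|e\|_1 . \tag{16}
$$

*Levels with $\lambda_j>L^B$.* Estimate $|h_E|$ by $|\widehat g_E|$, and estimate $I_j$ by
$$
2^{-j}\sum_{\{Q,Q'\}}\varphi_{t_j}(\widehat g_Q,\widehat g_{Q'}).
$$
By (16), subtracting $g_Q-h_Q$ from every $\widehat g_Q$ changes this sum by at most $2\|e\|_1$. On the event (13) for $g$, the new arguments are within $t_j$ of $(h_Q,h_{Q'})$. Each crossing pair then has error at most $4t_j$, and every other pair has error zero. The total error on these levels is at most
$$
CL\|e\|_1+C\sum_{\lambda_j>L^B}\theta_jt_j\le CL\|e\|_1+C\theta L^{-(B-1)\beta}=CL\|e\|_1+C\theta/L .
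$$

*Levels with $\lambda_j\le L^B$ and $j\le J$.* Estimate $I_j$ by $2^{-j}$ times the sum, over sibling pairs, of the unbiased estimates of $\Phi_j(g_Q,g_{Q'})$.

Different pairs are independent, so the variance at level $j$ is at most $2^{-j}n^{51\kappa}\le L^Bn^{51\kappa-1}$. The sum of the standard deviations over all these levels is at most $n^{26\kappa-1/2}$. This is $o(\theta/L)$, because $26\kappa<\beta$.

For the bias, first replace $g$ by $h$, using (16) and the Lipschitz bound. Then apply Lemma 5.3(i) to the crossing pairs and Lemma 5.3(ii) to the others. The bias at level $j$ is at most
$$
C\|e\|_1+C\,\frac{\theta_j\log L}{\omega_j}+CL^{-2}\|h\|_1 .
$$
Summed over the levels, the first and third terms give at most $CL\|e\|_1+C\theta/L$. For the middle term,
$$
\frac{\theta_j}{\omega_j}=\frac{\theta}{\kappa L}\times
\begin{cases}(L/\lambda_j)^{\beta},&\lambda_j\ge L,\\[2pt] (\lambda_j/L)^{1/(1+\rho)}\big(1+\log(L/\lambda_j)\big),&\lambda_j<L.\end{cases}
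$$
Since $\lambda_j$ halves from one level to the next, the factors on the right have bounded sum. The middle terms therefore contribute at most $C\theta(\log L)/L$, which completes the proof. $\square$
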